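\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Generalization Risk and Model Volume of Boltzmann Machines:\\
Sharp Asymptotics on Both Sides of the Interpolation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It has been suggested that Boltzmann machines generalize well with many parameters because their Fisher volume $V$ shrinks as they grow. We determine the generalization risk, the volume and the description length of these models, with exact leading constants and no restriction on the weights. Consider $n$ binary units with all interactions up to a fixed order $k\ge2$, and hence $D\sim n^k/k!$ parameters. Uniformly over sample sizes $N\ge n^{k-1+\varepsilon}$, the minimax Kullback--Leibler risk is $(1+o(1))\frac{D}{2N}\log\min(N,D)$. This exceeds the rate behind AIC by an unbounded factor, and we prove that to leading order no exponential family with $D$ binary statistics is harder to learn. The volume grows: $\log V\sim\frac D2\log n$. Rissanen's formula gives the leading order of the description length precisely when $N\ge D^{1-o(1)}$, and we find the formula that replaces it in the over-parameterized regime. The same description length holds for restricted and deep Boltzmann machines with layers of comparable width.
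\end{abstract}

\section{Introduction}

Choosing between statistical models requires an estimate of how well each will predict new data. The classical estimates depend only on the number of parameters $D$ and the number of samples $N$. AIC \cite{akaike} rests on an excess log-loss of $D/2N$, and BIC \cite{schwarz} on a description length of $\frac D2\log N$. Both are derived with the model held fixed and $N\to\infty$. The double descent curves of Belkin et al.~\cite{belkin} drew attention to how little such formulas say near the interpolation threshold $N=D$, and beyond it.

Cheema and Sugiyama \cite{cs,cs2} proposed that the missing ingredient is the volume $V$ of the model in the Fisher metric. For statistical lattice models, with Boltzmann machines \cite{ackley} as the motivating example, they argued that $V\to0$ fast enough to offset the parameter count. Their calculation concerns the saturated model, which has interactions of every order. Boltzmann machines used in practice have interactions of bounded order, usually two, and much less is known about them. Beretta et al.~\cite{beretta} evaluated the volume of every model on four spins. They proposed that, for a given $D$, it lies between the volume of a saturated model and the value $\pi^D$ for independent spins.

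The risk itself is understood in weaker losses. Devroye, Mehrabian and Reddad \cite{dmr} showed that the minimax total variation error for Ising models has order $\min(1,\sqrt{D/N})$, and Baraud and Birg\'e \cite{bb} gave Hellinger bounds for general exponential families. For log-loss, counting sufficient statistics and averaging sequential predictors as in Yang and Barron \cite{yb} gives $O(D\log N/N)$. Logarithms obtained in this way are often removable \cite{mg}.

In this paper we determine \emph{the risk, the volume and the description length of Boltzmann machines of bounded order, to leading order}. For $n$ units, order $k\ge2$ and $N\ge n^{k-1+\varepsilon}$, we prove that they are respectively
\[
r_N\sim\frac{D}{2N}\log(N\wedge D),\qquad
\log V\sim\frac D2\log n,\qquad
\cR_N\sim\frac D2\log(nN)-\frac D2\log_+\frac DN .
\]
Here $N\wedge D=\min(N,D)$ and $\log_+=\max(\log,0)$. So the logarithm in the risk is necessary, but it stops growing at $N=D$. The volume diverges faster than any exponential in $D$. Saturation does occur, but it is a finite-sample effect that the volume does not record.

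\subsection{Risk and Description Length}

Let $\{p_\theta\}$ be a model on a finite set $\cX$, and let $X^N=(X_1,\dots,X_N)$ be an i.i.d.\ sample. The \emph{minimax risk}, the \emph{channel capacity} (minimax redundancy) and the \emph{stochastic complexity} (minimax regret) are
\[
r_N=\inf_{\hat p}\sup_\theta\E_\theta\KL\big(p_\theta\,\|\,\hat p(\cdot\mid X^N)\big),\quad
\cC_N=\inf_Q\sup_\theta\KL(p_\theta^{\otimes N}\|Q),\quad
\cR_N=\log\sum_{x^N}\sup_\theta p_\theta(x^N).
\]
The estimator $\hat p$ may output any distribution on $\cX$. For a fixed regular model, Rissanen's expansion \cite{rissanen} reads
\begin{equation}\label{eq:riss}
\cR_N=\frac D2\log\frac N{2\pi}+\log V+o(1)\qquad(N\to\infty),
\end{equation}
and Clarke and Barron \cite{cb} proved its counterpart for $\cC_N$.

Given a finitely supported prior on $\theta$, the Bayes risk after $j$ samples is
\[
\rho_j=I(\theta;X_{j+1}\mid X^j)=H(X_{j+1}\mid X^j)-H(X_1\mid\theta).
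\]
It is nonincreasing in $j$ by exchangeability. The minimax theorem gives the standard relations
\begin{equation}\label{eq:dual}
r_N=\sup\rho_N,\qquad \cC_N=\sup I(\theta;X^N)=\sup\sum_{j<N}\rho_j,\qquad Nr_N\le\cC_N\le\cR_N,
\end{equation}
with suprema over such priors. By continuity, the priors may also charge limits of members of the model. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

\subsection{Information Geometry and Faces}

A \emph{binary exponential family} has the form $p_\theta(x)=p_0(x)\exp(\theta\cdot t(x)-\psi(\theta))$, $\theta\in\R^D$, where $p_0>0$ and the values of $t:\cX\to\{0,1\}^D$ affinely span $\R^D$. Its Fisher metric is $\Sigma_\theta=\Cov_\theta t$, and its volume is $V=\int\sqrt{\det\Sigma_\theta}\,d\theta$. The expectation coordinates $\eta_\theta=\E_\theta t$ fill the interior of the polytope $P=\conv t(\cX)$. We write $\Delta=D!\vol(P)$.

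A \emph{face} is the set of states on which some linear function of $t$ is minimal. It is a \emph{simplex face} if the vectors $t(x)$ of its states are distinct and affinely independent. Every distribution on a simplex face is a limit of members of the family: use affine independence to set the ratios of the probabilities on the face, and then send the energy of all other states to infinity.

The map $p\mapsto2\sqrt p$ is an isometry into a sphere. In particular, the saturated model on $D+1$ states has volume
\[
v_D=\frac{\pi^{(D+1)/2}}{\Gamma((D+1)/2)}=\tfrac12\vol(S^D),\qquad \log v_D=-\frac D2\log D+O(D).
\]

\section{Risk and Volume of Binary Exponential Families}

We begin with three bounds that hold for every binary exponential family. Section~\ref{sec:bm} shows that Boltzmann machines attain all three to leading order.

\subsection{Generalization Risk}

The first step limits what further samples can reveal once a single sample reveals little.

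\begin{lem}[Local Capacity]\label{lem:local}
For every finitely supported prior, with $\beta=I(\theta;X_1)$, and every $M\ge1$,
\[
I(\theta;X^M)\le\frac D2\log(M\wedge D)+2D\log\Big(1+\frac{M\beta}D\Big)+CD .
\]
\end{lem}

The proof is in Appendix~\ref{app:local}. Applying the lemma to posterior distributions gives an inequality in which the risk bounds itself.

\begin{theorem}[Universal Risk Bound]\label{thm:upper}
Whenever $N\wedge D\ge8$,
\[
r_N\le\frac D{2N}\Big(\log(N\wedge D)+C\log\log(N\wedge D)\Big).
\]
\end{theorem}

\begin{proof}
Fix a prior and put $\ell=\log(N\wedge D)\ge2$. Let $a=\max_{1\le j\le N}j\rho_j/D$, attained at $j$. Set $i=\lceil j/\ell\rceil$ and $M=j-i+1$. Then $(1-1/\ell)j\le M\le j$ and $M\rho_i/D\le a\ell$. Apply Lemma~\ref{lem:local} to the posterior given $X^i$, and average using Jensen's inequality:
\[
M\rho_j\le\rho_i+\dots+\rho_j=I(\theta;X_{i+1},\dots,X_{j+1}\mid X^i)\le\frac D2\ell+2D\log(1+a\ell)+CD .
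\]
Thus $(1-1/\ell)a\le\ell/2+2\log(1+a\ell)+C$. This implies $a\le C\ell$, and substituting back gives $a\le\ell/2+C\log\ell$. Finally $\rho_N\le aD/N$, and \eqref{eq:dual} applies.
\end{proof}

The bound does not involve the number of states or the size of the parameters. For $N\ge D$ it contains no factor $\log N$.

\subsection{Model Volume}

\begin{theorem}[Volume Bounds]\label{thm:vol}
We have $v_D\le V\le2^Dv_D\Delta$. If the family has $K$ distinct simplex faces of the same cardinality, then also $V\ge2^{-D-1}Kv_D$.
\end{theorem}

\begin{proof}
\textbf{Lower bounds.} Take faces $F_0\subset\dots\subset F_D=\cX$ of dimensions $0,\dots,D$, and put $F_{-1}=\emptyset$. Consider the coarse-graining $\phi(\theta)=\big(p_\theta(F_i\setminus F_{i-1})\big)_{i=0}^D$.

This map is onto the open simplex. Indeed, choose $\nu_i$ such that $\nu_i\cdot t$ is constant on $F_{i-1}$ and strictly larger on $F_i\setminus F_{i-1}$. Moving $\theta$ along $\nu_i$ preserves the conditional law on $F_{i-1}$, while $p_\theta(F_i\setminus F_{i-1})/p_\theta(F_{i-1})$ runs through $(0,\infty)$. So these ratios can be prescribed for $i=1,\dots,D$ in turn.

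Coarse-graining does not increase the Fisher metric. Hence the volume of $\phi^{-1}(B)$ is at least the Fisher volume of $B$, for every open subset $B$ of the simplex. In particular $V\ge v_D$.

For a simplex face $F$ with $j$ states, choose the chain so that $F_{j-1}=F$. The first $j$ classes are then single states. Let $B$ be the region where each of the first $j$ coordinates exceeds each of the others. By symmetry, its volume is $v_D/\binom{D+1}j\ge2^{-D-1}v_D$. On $\phi^{-1}(B)$, the $j$ most probable states are exactly those of $F$. The regions belonging to different faces are therefore disjoint.

\textbf{Upper bound.} The submanifold $Y=\{\sqrt{p_\theta}\}$ of the unit sphere has volume $2^{-D}V$. By Crofton's formula (see \cite{ek}), a uniformly random linear subspace of codimension $D$ meets $Y$ in $\vol(Y)/v_D$ points on average, and almost surely does so transversally. These points are nondegenerate zeros of $D$ polynomials in $z_i=e^{\theta_i/2}$ with Newton polytope $P$. By Kushnirenko's theorem \cite{kush}, such a system has at most $\Delta$ isolated zeros with nonzero coordinates.
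\end{proof}

The inequality $V\ge v_D$ proves the lower bound proposed in \cite{beretta}. It also shows that the saturated model of \cite{cs} is an extreme case: no family of the same dimension has a smaller volume.

\subsection{Description Length}

The next result is a finite-sample version of the upper bound in \eqref{eq:riss}, with $V$ replaced by its bound from Theorem~\ref{thm:vol}. It is proved in Appendix~\ref{app:code}.

\begin{theorem}[Finite-Sample Code Length]\label{thm:code}
For $N\ge D\ge3$,
\[
\cR_N\le\frac D2\log\frac ND+\log\Delta+CD\log\log N .
\]
\end{theorem}

\section{Boltzmann Machines and Their Model Volumes}\label{sec:bm}

The \emph{Boltzmann machine of order $k$} has $\cX=\{0,1\}^n$, uniform $p_0$, and statistics $\prod_{i\in S}x_i$ for $1\le|S|\le k$. Thus $D=\binom n1+\dots+\binom nk$, and $k=2$ is the fully connected Ising model. From now on $k\ge2$ and $\varepsilon>0$ are fixed. The symbols $o(1)$ and $\sim$ refer to $n\to\infty$, \emph{uniformly in $N$} over the stated range.

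\subsection{Fully Observed Machines}

\begin{theorem}[Learning Curve]\label{thm:risk}
For $N\ge n^{k-1+\varepsilon}$,
\[
r_N\sim\frac D{2N}\log(N\wedge D).
\]
\end{theorem}

\begin{theorem}[Boltzmann Log Volume]\label{thm:bmvol}
$\displaystyle\log V\sim\frac D2\log n$.
\end{theorem}

\begin{theorem}[Boltzmann Description Length]\label{thm:bmcode}
For $N\ge n^{k-1+\varepsilon}$, we have $\cC_N\sim\cR_N\sim\Phi$, where
\begin{equation}\label{eq:phi}
\Phi=\overbrace{\frac D2\log N}^{\text{BIC}}+\overbrace{\frac D2\log n}^{\text{log volume}}-\overbrace{\frac D2\log_+\frac DN}^{\text{saturation}} .
\end{equation}
\end{theorem}

The exponent $k-1$ in these statements cannot be lowered.

\begin{prop}[Too Few Samples]\label{prop:few}
If $1\le N=o(n^{k-1})$, then $r_N\sim n\log2$ and $\cC_N\sim\cR_N\sim Nn\log2$.
\end{prop}

The proofs are in Appendix~\ref{app:bm}. The results can be read as follows.

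\begin{itemize}
\item \emph{Over-parameterized machines can be learned.} Ignoring the data costs at most $n\log2$. The risk is a vanishing fraction of this as soon as $N\ge n^{k-1+\varepsilon}$, although there may still be about $n^{1-\varepsilon}$ parameters per sample.
\item \emph{AIC underestimates the worst case at every such sample size.} The rate $D/2N$ holds for each fixed $\theta$ as $N\to\infty$, but the uniform rate is larger by a factor $\log D$. For Ising models, a fixed risk $\delta$ requires $(1+o(1))\,n^2\log n/(2\delta)$ samples, whereas order $n^2$ suffices in total variation \cite{dmr}.
\item \emph{The volume adds to the complexity.} The conclusion $V\to0$ of \cite{cs} does not extend to any fixed order, and the upper bound $\pi^D$ proposed in \cite{beretta} fails already for pairwise models.
\item \emph{Saturation begins at the interpolation threshold.} The last term of \eqref{eq:phi} is absent from \eqref{eq:riss}. For $N\le D$ the description length is, to leading order, the logarithm of the number of values that the sufficient statistic can take.
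\end{itemize}

The lower bounds in Theorems~\ref{thm:risk}--\ref{thm:bmcode} come from one construction, Proposition~\ref{prop:embed}. It organizes almost all of the $D$ weights into independent registers. Each register holds $b$ integers with range about $\sqrt{D/b}$, and $b$ can be chosen freely up to $n^{1-o(1)}$. Long registers give the volume and the description length. For the risk we match the number of registers to the sample size, and encode their contents so that a new sample remains unpredictable until a register is almost fully revealed.

\subsection{Restricted and Deep Machines}

Hidden units make the Fisher metric singular, and for this reason they were excluded from the lattice analysis in \cite{cs}. Our description length bounds do not need a regular metric. A \emph{layered machine} has a fixed number of layers, at least two, with $n$ units in total and $n_i\ge\varepsilon n$ units in layer $i$. It has all biases and all pairwise weights between consecutive layers, so $D=n+\sum_in_in_{i+1}$. Only the first layer is observed. Two layers give a restricted Boltzmann machine, and more give a deep one.

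\begin{theorem}[Hidden Units]\label{thm:hidden}
For the observed distributions of a layered machine and $N\ge n^{1+\varepsilon}$, we have $\cC_N\sim\cR_N\sim\Phi$ and
\[
(1-o(1))\frac D{2N}\log(N\wedge D)\le r_N\le(1+o(1))\frac\Phi N .
\]
\end{theorem}

The proof is in Appendix~\ref{app:hidden}. In particular, the risk has order $n^2\log n/N$ whenever $N$ is also polynomial in $n$.

\section{Conclusion}

The link between volume and description length extends to large Boltzmann machines, down to $N=D$. With bounded interaction order, however, the volume makes these models more complex than their parameter count suggests. To leading order their minimax risk is the largest possible for $D$ binary statistics. Any better behaviour in practice must therefore come from the data distribution, since the geometry of the model does not guarantee it.

Our results concern optimal estimators and unrestricted weights. They make no claim about computation, and they do not exclude a risk peak for a particular estimator. We have not determined the transition for $N$ between $n^{k-1}$ and $n^{k-1+o(1)}$, nor the volume or the exact risk constant in the presence of hidden units.

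\appendix
\section*{Appendix}

\section{Binary Exponential Families}

\subsection{An Anti-Concentration Inequality}

We combine characteristic functions with the Brascamp--Lieb inequality, a method used in \cite{ball,rv}. In Ball's form \cite{ball}, the inequality concerns unit vectors $e_j$ and weights $c_j>0$ with $\sum c_je_je_j^\top=I$. It states that for nonnegative integrable $f_j$,
\[
\int_{\R^D}\prod_jf_j(e_j\cdot\zeta)^{c_j}d\zeta\le\prod_j\Big(\int_\R f_j\Big)^{c_j}.
\]

\begin{lem}\label{lem:anti}
Let $\xi_1,\dots,\xi_M\in\R^D$ be i.i.d., with finite support of diameter at most $1$. Let $S=\sum\xi_i$ and $\Sigma=\Cov S$. Then $\max_s\Pr(S=s)\le C^D\det(I+\Sigma)^{-1/2}$.
\end{lem}

\begin{proof}
For each nonzero value $v$ of $\xi_1-\xi_2$, let $w_v=\frac M2\Pr(\xi_1-\xi_2=v)$. Then $\sum w_vvv^\top=\Sigma$. The characteristic function $\varphi$ of $\xi_1$ satisfies
\[
|\varphi(y)|^M\le\exp\Big(-\frac M2(1-|\varphi(y)|^2)\Big)=\prod_v\exp\big(-w_v(1-\cos(v\cdot y))\big).
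\]
Put $A=I+\Sigma$, $a_v=|A^{-1/2}v|\le1$, $e_v=A^{-1/2}v/a_v$ and $c_v=w_va_v^2$. Then
\begin{equation}\label{eq:id}
\sum_vc_ve_ve_v^\top+A^{-1}=I .
\end{equation}
In particular, $B=\sum c_vvv^\top$ has trace at most $D$, so $\det(I+B)\le2^D$.

Let $Z\sim\mathcal N(0,I+B)$ be independent of $S$. The density of $S+Z$ at $s$ is at least $(4\pi)^{-D/2}\Pr(S=s)$. Fourier inversion and the substitution $y=A^{-1/2}\zeta$ give
\[
\Pr(S=s)\le\frac{C^D}{\sqrt{\det A}}\int e^{-\zeta^\top A^{-1}\zeta/2}\prod_vf_{a_v}(e_v\cdot\zeta)^{c_v}\,d\zeta,\qquad
f_a(u)=\exp\Big(-\frac{1-\cos au}{a^2}-\frac{a^2u^2}2\Big).
\]
We have $1-\cos y\ge2(y-2\pi l)^2/\pi^2$ when $|y-2\pi l|\le\pi$. Integrating period by period gives
\[
\int f_a\le C\sum_{l\in\mathbb Z}\ \max_{|y-2\pi l|\le\pi}e^{-y^2/2}\le C .
\]
Expand $A^{-1}$ in \eqref{eq:id} in its eigenvectors, and attach the function $e^{-u^2/2}$ to each of them. All the weights together sum to $D$, so the Brascamp--Lieb inequality bounds the integral by $C^D$.
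\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

We use the transport argument of Talagrand \cite{tal} and a change of measure as in Xu and Raginsky \cite{xr}. Let $S=\sum_{i\le M}t(X_i)$. By sufficiency, $I(\theta;X^M)=H(S)-H(S\mid\theta)$. Let $q$ be the marginal law of $X_1$, so that $\beta=\E\,\KL(p_\theta\|q)$. Define
\[
\bar\eta=\E_qt,\qquad A=(M\wedge D)I+M\Cov_qt,\qquad u(x)=A^{-1/2}(t(x)-\bar\eta).
\]
Then $|u|^2\le D/(M\wedge D)$ and $M\E_q|u|^2\le D$. Consequently
\begin{equation}\label{eq:mgf}
M\log\E_qe^{|u|^2/2}\le D .
\end{equation}
For $M\le D$ this follows from the pointwise bound. For $M>D$ it follows from $e^{x/2}\le1+x$ on $[0,1]$.

\medskip\noindent\textbf{Upper bound on $H(S)$.}
Let $Z$ be an independent standard Gaussian vector, and put $W=A^{-1/2}(S+Z-M\bar\eta)$. The integer vector $S$ is determined by $S+Z$ together with the rounding of $Z$. Hence $H(S\mid S+Z)\le CD$. Writing $h$ for differential entropy, we obtain
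\[
H(S)\le h(S+Z)+CD=h(W)+\tfrac12\log\det A+CD .
\]
The law of $W$ is a finite Gaussian mixture. Its Knothe map $\Psi$ is a smooth triangular bijection with $\partial_i\Psi_i>0$, such that $g=\Psi^{-1}(W)$ is standard Gaussian. Jensen's inequality and Gaussian integration by parts give
\[
h(W)=h(g)+\sum_i\E\log\partial_i\Psi_i(g)\le CD+D\log\frac{\E[g\cdot W]}D .
\]
Split $W=W_1+W_2$, where $W_1=M\sum_xp_\theta(x)u(x)$. Then $\E|W_2|^2\le M\E_q|u|^2+\tr A^{-1}\le2D$, so $\E[g\cdot W_2]\le2D$. For every value of $\theta$ and $g$, the variational formula for relative entropy gives
\[
g\cdot W_1\le M\,\KL(p_\theta\|q)+M\log\sum_xq(x)e^{g\cdot u(x)} .
\]
By Jensen's inequality and \eqref{eq:mgf}, $\E[g\cdot W_1]\le M\beta+D$. Therefore
\begin{equation}\label{eq:HS}
H(S)\le\tfrac12\log\det A+D\log(1+M\beta/D)+CD .
\end{equation}
If $M\le D$, then $\tr A\le2MD$ and so $\det A\le(2M)^D$. This proves the lemma in that case.

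\medskip\noindent\textbf{The case $M>D$.}
Lemma~\ref{lem:anti}, applied to $t(X_i)/\sqrt D$, gives
\begin{equation}\label{eq:HSc}
H(S\mid\theta)\ge\tfrac12\E\log\det(I+M\Sigma_\theta/D)-CD .
\end{equation}
Since $q\le2p_\theta+2(\sqrt{p_\theta}-\sqrt q)^2$, we have $\Cov_qt\preceq2\Sigma_\theta+2E_\theta$, where
\[
E_\theta=\sum_x\big(\sqrt{p_\theta(x)}-\sqrt{q(x)}\big)^2(t(x)-\eta_\theta)(t(x)-\eta_\theta)^\top,\qquad \tr E_\theta\le D\,\KL(p_\theta\|q).
\]
Positive semidefinite matrices satisfy $\det(I+B_1+B_2)\le\det(I+B_1)\det(I+B_2)$. Hence
\[
\log\det A\le D\log(2D)+\log\det(I+M\Sigma_\theta/D)+D\log\big(1+M\,\KL(p_\theta\|q)/D\big).
\]
Average this over $\theta$, apply Jensen's inequality, and subtract \eqref{eq:HSc} from \eqref{eq:HS}. \qed

\subsection{Proof of Theorem~\ref{thm:code}}\label{app:code}

We use the following theorem of Nasz\'odi, Nazarov and Ryabogin \cite{nnr}. If $B\subset\R^{D+1}$ is a convex body with centroid $c$ and $0<\delta<1/2$, then some polytope with at most $C^D\delta^{-D/2}$ vertices lies in $B$ and contains $(1-\delta)B+\delta c$.

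For $\eta\in P$, define
\[
\mathsf H(\eta)=\inf_\theta\big(\psi(\theta)-\theta\cdot\eta\big),\qquad K(\eta,\theta)=\psi(\theta)-\theta\cdot\eta-\mathsf H(\eta)\ge0 .
\]
The function $\mathsf H$ is concave. If $\E_qt=\eta$, then $K(\eta,\theta)=\KL(q\|p_\theta)-\inf_{\theta'}\KL(q\|p_{\theta'})\le\KL(q\|p_\theta)$. On a sample whose statistics have mean $\eta$, the log-likelihood of $\theta$ falls short of the supremum by $NK(\eta,\theta)$.

There are at most $(N+1)^D$ such empirical means. We construct a finite set $\Theta$ that contains, for each of them, a point with $K(\eta,\theta)\le10D/N$. This gives $\cR_N\le\log|\Theta|+10D$.

\medskip\noindent\textbf{Step 1: a nondegenerate fit.}
We claim that for each $\eta$ there is $\theta_\eta$ with $K(\eta,\theta_\eta)\le9D/N$, under which $t(X)$ avoids any given hyperplane with probability at least $1/(36N)$.

Consider measures $\nu=cp_\theta=p_0e^{\varphi\circ t}$, where $c>0$ and $\varphi$ is affine, and put
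\[
\Lambda(\nu)=\nu(\cX)-N\varphi(\eta)=c-N\log c+N\big(\psi(\theta)-\theta\cdot\eta\big).
\]
Start with $c=N$ and $K(\eta,\theta)\le1/N$. Suppose a nonzero affine function $f$ has $\nu\{f\circ t\ne0\}<1/4$. Choose its sign so that $f(\eta)\ge0$ and $f\circ t$ is positive somewhere. Replace $\varphi$ by $\varphi+sf$, with $s>0$ chosen to give $\{f\circ t\ne0\}$ mass $1$. Both $\nu(\cX)$ and $\Lambda$ increase by at most $1$.

Now consider the largest number of affinely independent vectors $t(x)$ in a Poisson sample of intensity $\nu$. The intensity on $\{f\circ t=0\}$ is unchanged, so the expectation of this number increases by at least $(1-e^{-1})-1/4>1/4$. The procedure therefore stops within $4(D+1)$ steps. At that point $c\le9N$. Since $c-N\log c$ is minimal at $c=N$, we also have $NK(\eta,\theta)\le4D+5$. This proves the claim.

\medskip\noindent\textbf{Step 2: a large set of nearby means.}
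Let $M=74ND$. By Step 1 and Markov's inequality, the statistics of $M$ samples from $p_{\theta_\eta}$ span $\R^D$ affinely with probability at least $1/2$. When they do, their convex hull has volume at least $1/D!$. Following Vitale \cite{vitale}, form the Minkowski average
\[
Z_\eta=\sum_{x^M}p_{\theta_\eta}(x^M)\conv\{t(x_1),\dots,t(x_M)\}\subset P .
\]
The Brunn--Minkowski inequality gives $\vol Z_\eta\ge2^{-D}/D!$. Each $\xi\in Z_\eta$ equals $\E\,t(X_J)$ for some random index $J\le M$. The law of $X_J$ is at most $Mp_{\theta_\eta}$ pointwise, so $K(\xi,\theta_\eta)\le\log M$.

\medskip\noindent\textbf{Step 3: a coarse net.}
Each set $(\eta+Z_\eta)/2$ occupies at least a fraction $4^{-D}/\Delta$ of $P$. By random sampling and a union bound, there is a set $\mathcal Z\subset\operatorname{int}P$ of size at most $1+4^D\Delta D\log(N+1)$ that meets all of them.

Put $L_0=9+\log M$. For $\zeta\in\mathcal Z$, let
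\[
B_\zeta=\{(\theta,y):\psi(\theta)\le y\le\theta\cdot\zeta+\mathsf H(\zeta)+L_0\}.
\]
This is a convex body because $\zeta$ is an interior point. Given $\eta$, choose $\zeta=(\eta+\xi)/2\in\mathcal Z$ with $\xi\in Z_\eta$. For all $\theta$,
\[
K(\eta,\theta)+K(\xi,\theta)=2K(\zeta,\theta)+J_0,\qquad J_0=2\mathsf H(\zeta)-\mathsf H(\eta)-\mathsf H(\xi)\ge0 .
\]
At $\theta_\eta$ the left side is at most $L_0$. Hence $J_0\le L_0$ and $(\theta_\eta,\psi(\theta_\eta))\in B_\zeta$. On $B_\zeta$ we have $K(\zeta,\theta)\le L_0$, so $K(\eta,\theta)\le3L_0$. Thus the affine function $f_\eta(\theta,y)=y-\theta\cdot\eta-\mathsf H(\eta)$ satisfies
\[
K(\eta,\theta)\le f_\eta(\theta,y)\le4L_0\qquad\text{on }B_\zeta .
\]

\medskip\noindent\textbf{Step 4: refinement.}
Approximate each $B_\zeta$ by a polytope as above, with $\delta=D/(4NL_0)$. Let $\Theta$ consist of the $\theta$-coordinates of all the vertices. The polytope for $\zeta$ contains $(1-\delta)(\theta_\eta,\psi(\theta_\eta))+\delta c$, where $f_\eta\le9D/N+4\delta L_0=10D/N$. Some vertex therefore has $K(\eta,\theta)\le10D/N$. Finally $|\Theta|\le|\mathcal Z|\,C^D(4NL_0/D)^{D/2}$ and $L_0\le C\log N$. \qed

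\section{Fully Observed Boltzmann Machines}\label{app:bm}

Throughout this appendix $n$ is large, and
\[
L=\log_2n,\qquad d=\lfloor L-\sqrt L\rfloor,\qquad m=2^d=n^{1-o(1)} .
\]

\subsection{Embedding Independent Registers}

Let $\cY\subset\mathbb Z^b$ be finite, and let $Q:\cY\to\mathbb Z_{\ge0}$. A \emph{cell} is a nonempty, linearly independent set $\sigma\subset\cY$ for which some $v\in\R^b$ satisfies $Q(y)\ge v\cdot y$ on $\cY$, with equality exactly on $\sigma$.

\begin{prop}[Register Embedding]\label{prop:embed}
For each power of two $b\le m$ there are integers $G$ and $T$ with
\[
(1-o(1))D\le Gb\le D,\qquad \log T=\tfrac12\log(D/b)-o(\log n),
\]
uniformly in $b$, such that the following holds. Suppose that $\cY\subset\{0,\dots,T-1\}^b$, and that $Q$ and membership in $\cY$ are computed by Boolean circuits of size $mL^{O(1)}$. Then there is an injection $\omega:[G]\times\cY\to\{0,1\}^n$ such that, for all cells $\sigma_1,\dots,\sigma_G$, the set $\{\omega(g,y):g\in[G],\ y\in\sigma_g\}$ is a simplex face.
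\end{prop}

The proof combines four known devices: the induced matchings of Alon, Moitra and Sudakov \cite{ams}, codes with disjoint recovery sets \cite{fvy}, Lindstr\"om's coin-weighing functions \cite{lind}, and the standard encoding of a circuit by a quadratic penalty.

\begin{proof}
\textbf{Step 1: induced matchings.}
Let $\gamma=\lfloor L\rfloor$, $s=\lceil(\log L)^2\rceil$ and $q=\lfloor(n/\gamma m)^{1/s}\rfloor$. Since $s=o(q)$, we have $q^sm=(1-o(1))n/\gamma$. Form $\gamma-1$ \emph{groups} of units. Each group consists of $q^s$ \emph{blocks} of $m$ units, labelled by $[q]^s$. At least $n/\gamma$ units remain spare.

An \emph{edge} is a tuple of $k$ blocks from distinct groups, listed in group order, whose labels are pairwise different in every coordinate. The number of edges is $(1-o(1))\binom{\gamma-1}kq^{sk}=(1-o(1))D/m^k$.

We claim that, for any $r=O(L^4)$, all but a fraction $o(1)$ of the edges can be partitioned into \emph{matchings} of $r$ disjoint edges, such that the blocks of a matching contain no further edge.

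Fix $k$ groups. The group $\mathbb Z_k^s$ acts freely on their edges, by cyclically shifting the $k$ entries in each coordinate. Call $c\in\mathbb Z_k^s$ \emph{mixed} if it takes all $k$ values. If $c$ is mixed, then every block of an edge $e$ and every block of $c\cdot e$ have labels that agree in some coordinate and differ in another. So $e$ and $c\cdot e$ are disjoint, and no edge meets both. The fraction of vectors that are not mixed is at most $k(1-1/k)^s=o(1/r)$. In each orbit we can therefore greedily remove sets of $r$ edges with pairwise mixed differences, until a fraction $o(1)$ remains. This proves the claim.

\medskip\noindent\textbf{Step 2: coin-weighing functions.}
Put $d_1=d-\log_2b$ and $d_2=\dots=d_k=d$. For a function $u$ on the subsets of $[d_l]$ and $A\subset[d_l]$, let
\[
\partial_Au=\sum_{z\subset A}(-1)^{|A\setminus z|}u(z).
\]
Let $\tau$ be an integer with $1\le|\tau|\le2^{|A|-1}$, or let $A=\emptyset$ and $\tau=1$. Define $u_{A,\tau}(z)$ to be $1$ if $z\cap A$ is among the first $|\tau|$ subsets $z'\subset A$, in binary order, for which $(-1)^{|A\setminus z'|}$ is the sign of $\tau$. Otherwise let it be $0$. Then
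\begin{equation}\label{eq:lind}
\partial_Au_{A,\tau}=\tau,\qquad \partial_{A'}u_{A,\tau}=0\quad\text{if }A'\not\subset A .
\end{equation}
The second identity holds because $u_{A,\tau}$ does not depend on the elements of $A'\setminus A$.

Call $\mathbf A=(A_1,\dots,A_k)$, with $A_l\subset[d_l]$, \emph{good} if $|A_l|\ge d_l/2-d^{2/3}$ for all $l$. By Chebyshev's inequality there are $(1-o(1))m^k/b$ good tuples. Set
\[
h=\Big\lfloor\tfrac12\sum_ld_l-kd^{2/3}-k\Big\rfloor,\qquad T=2^h .
\]
This $T$ has the required size. For good $\mathbf A$ we have $\sum_l(|A_l|-1)\ge h$ and $A_2\ne\emptyset$. So each number $\pm2^i$ with $0\le i<h$ is a product $\tau_1\cdots\tau_k$ for which all $u_{A_l,\tau_l}$ are defined. We fix such a product by distributing the factors of two greedily and putting the sign on $\tau_2$.

\medskip\noindent\textbf{Step 3: recovery sets.}
Choose a prime $\mathsf p\in[L^2,2L^2]$, and apply Step 1 with $r=\mathsf p^2+h\mathsf p\sim\mathsf p^2$. Index the edges of each matching by the points of $\mathbb F_{\mathsf p}^2$ and the lines of slopes $0,\dots,h-1$. Define a linear map $\Xi:\R^r\to\R^{\mathsf p^2}$ by $\Xi\mathbf e_a=\mathbf e_a$ for a point $a$, and $\Xi\mathbf e_\lambda=\sum_{a\in\lambda}\mathbf e_a$ for a line $\lambda$. If $\lambda$ is the line of slope $i$ through $a$, put
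\[
c_{a,i}=\mathbf e_\lambda-\sum_{a'\in\lambda\setminus\{a\}}\mathbf e_{a'} .
\]
Then $\Xi c_{a,i}=\mathbf e_a$. For fixed $a$, these $h$ vectors have disjoint supports.

\medskip\noindent\textbf{Step 4: registers.}
A \emph{register} is a triple $g=(\mu,a,\mathbf A)$ consisting of a matching, a point and a good tuple. Its \emph{level} is $\sum_l|A_l|$. The counts above show that the number $G$ of registers satisfies $(1-o(1))D\le Gb\le\binom nk\le D$.

In the first block of an edge, index the units by pairs $(j,z)$ with $j\in[b]$ and $z\subset[d_1]$. In the other blocks, index them by $z\subset[d]$.

Given $g$ and $y\in\cY$, write $y_j=\sum_{i<h}2^iw_{ij}$ in binary. We define a configuration $x(g,y)$ of the blocks as follows. For each $i<h$ and each edge $e\in\mu$ in the support of $c_{a,i}$, take the product $\tau_1\cdots\tau_k=2^ic_{a,i}(e)$ from Step 2. Fill the first block of $e$ with $(j,z)\mapsto w_{ij}u_{A_1,\tau_1}(z)$, and its $l$th block with $u_{A_l,\tau_l}$ for $l\ge2$. Set all other blocks to zero.

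To read the registers, define polynomials of degree $k$. For an edge $e=(B_1,\dots,B_k)$, let
\[
s_{e,\mathbf A,j}(x)=\partial_{A_1}x_{B_1}(j,\cdot)\prod_{l\ge2}\partial_{A_l}x_{B_l},\qquad
Y_g(x)=\Big(\big[\Xi\,(s_{e,\mathbf A,j}(x))_{e\in\mu}\big]_a\Big)_{j\in[b]} .
\]
We claim that
\begin{equation}\label{eq:tri}
Y_g(x(g,y))=y,\qquad Y_{g'}(x(g,y))=0\quad\text{if $g'\ne g$ and $\operatorname{level}(g')\ge\operatorname{level}(g)$.}
\end{equation}
Write $g'=(\mu',a',\mathbf A')$. There are three cases.
\begin{itemize}
\item If $\mu'\ne\mu$, every edge of $\mu'$ contains a zero block, by Step 1.
\item If $\mu'=\mu$ and $\mathbf A'\ne\mathbf A$, the level condition gives $A'_l\not\subset A_l$ for some $l$. The corresponding factor vanishes by \eqref{eq:lind}.
\item If $\mu'=\mu$ and $\mathbf A'=\mathbf A$, then $(s_{e,\mathbf A,j})_{e\in\mu}=\sum_i2^iw_{ij}c_{a,i}$, which $\Xi$ maps to $y_j\mathbf e_a$.
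\end{itemize}

\medskip\noindent\textbf{Step 5: enforcing the configurations.}
Number the blocks by distinct integers $B\le n$, and the units of each block by $\iota\in[m]$. Let $S_\iota$ be the set of blocks whose unit $\iota$ equals $1$ in $x(g,y)$. Then $|S_\iota|\le kr$. The polynomial
\[
f_\iota(B)=2\prod_{B'\in S_\iota}(B-B')^2-1
\]
equals $-1$ on $S_\iota$ and is at least $1$ at every other block.

Build a circuit of AND and NOT gates whose input is a binary encoding of $(g,y)$. It checks that the input is valid and outputs, in binary,
\begin{itemize}
\item the number $|S_\iota|$ and the coefficients of $f_\iota$, for each $\iota$;
\item the number $Q_\ell=Q(y)\,\mathbf 1\{\operatorname{level}(g)=\ell\}$, for each $\ell\le kd$.
\end{itemize}
The blocks of $\mu$ are read once from a table of size $(n/m)^kL^{O(1)}=n^{o(1)}$. For each $\iota$, the outputs are then polynomial-time functions of $L^{O(1)}$ bits, namely these blocks, $a$, $\mathbf A$ and one coordinate of $y$. So the circuit has $mL^{O(1)}<n/\gamma$ wires. Assign a spare unit to each wire, and treat the unused spare units as wires fixed at zero.

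A gate $z=x\wedge x'$ has the penalty $xx'-2z(x+x')+3z$, and a gate $z=\neg x$ has the penalty $(x+z-1)^2$. Let $\Pi_1$ be the sum of these, plus linear penalties for invalid inputs and for fixed wires. Then $\Pi_1=0$ on correct computations with valid input, and $\Pi_1\ge1$ otherwise. Each output number is a linear function of the wires, so
\[
\Pi_2=\sum_\iota\Big(|S_\iota|+\sum_Bf_\iota(B)\,x_{B,\iota}\Big)
\]
is quadratic. When $\Pi_1=0$, it is nonnegative and vanishes exactly when the blocks equal $x(g,y)$.

Let $\omega(g,y)$ consist of $x(g,y)$ and the correct wire values. This map is injective, because the wires include the input. For large $\Lambda$, the quadratic polynomial $\Pi=\Pi_2+\Lambda\Pi_1$ is nonnegative, and its zero set is the image of $\omega$.

\medskip\noindent\textbf{Step 6: selecting the cells.}
Let $v_g$ be a vector that defines the cell $\sigma_g$. We construct polynomials $E_\ell$ of degree at most $k$ with the following property: for registers of level at most $\ell$, $E_\ell(\omega(g,y))\ge0$, with equality exactly when $y\in\sigma_g$.

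Start from $E_{-1}=0$. For each $g$ of level $\ell$, linear independence provides $\alpha_g\in\R^b$ with $\alpha_g\cdot y=E_{\ell-1}(\omega(g,y))$ for all $y\in\sigma_g$. With sums over the registers of level $\ell$, set
\[
E_\ell=E_{\ell-1}-\sum_g\alpha_g\cdot Y_g+\Lambda_\ell\Big(Q_\ell-\sum_gv_g\cdot Y_g\Big).
\]
By \eqref{eq:tri}, nothing changes at lower levels. At level $\ell$, the value is zero on $\sigma_g$, and it is positive off $\sigma_g$ once $\Lambda_\ell$ is large.

Adding a large multiple of $\Pi$ to $E_{kd}$ gives a nonnegative polynomial of degree at most $k$ whose zero set is $F=\{\omega(g,y):y\in\sigma_g\}$. So $F$ is a face. By \eqref{eq:tri}, the vectors $(Y_g(x))_g$ for $x\in F$ form a block triangular system whose diagonal blocks are the cells. They are therefore linearly independent. They are linear functions of $t(x)$, so $F$ is a simplex face.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}\label{app:risk}

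The upper bound is Theorem~\ref{thm:upper}. For the lower bound, let $\kappa=\lfloor\log L\rfloor$, and let $b$ be the least power of two that is at least $\max(\kappa D/N,4^\kappa)$. Since $N\ge n^{k-1+\varepsilon}$, we have $b\le m$. The parameters of Proposition~\ref{prop:embed} satisfy
\[
\kappa G\le N,\qquad \log T\sim\tfrac12\log(N\wedge D).
\]

\noindent\textbf{The cells.}
Put $b'=\lfloor(b-2^\kappa)/\kappa\rfloor\sim b/\kappa$. Let $\cY$ consist of the vectors
\[
y(c,z)=(c_1z,\dots,c_\kappa z,\mathbf e_c,0),\qquad c\in\{0,1\}^\kappa\setminus\{0\},\quad z\in\{0,\dots,T-1\}^{b'} .
\]
Here $\mathbf e_c\in\R^{2^\kappa}$ is a coordinate vector, and the zeros pad the length to $b$. Let $Q(y(c,z))=|z|^2$. Both $\cY$ and $Q$ have circuits of size $bL^{O(1)}$.

Choose a prime $\mathsf p'\in[T/4\kappa,T/\kappa]$. Given $s_1,\dots,s_\kappa\in\{0,\dots,\mathsf p'-1\}^{b'}$, put $z_c=\sum_ic_is_i$. Then
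\[
|z-z_c|^2=Q(y(c,z))-2\sum_is_i\cdot(c_iz)+|z_c|^2,
\]
and the last two terms together are a linear function of $y(c,z)$. The vectors $y(c,z_c)$ are linearly independent because of their entries $\mathbf e_c$. So they form a cell.

\medskip\noindent\textbf{The prior.}
For each register $g<G$, draw $s_1,\dots,s_\kappa$ independently and uniformly. Give the register total probability $(\kappa-\kappa^{2/3})/N$, shared equally among the states $\omega(g,y(c,z_c))$. Put the remaining probability on one state of a fixed cell in register $G$. By Proposition~\ref{prop:embed}, each resulting distribution is a limit of Boltzmann machines.

A sample amounts to a label $(g,c)$, whose law does not depend on the parameter, together with the value $z_c$ of register $g$. Hence $\rho_N$ is the entropy of the new value, given all $N+1$ labels and the $N$ earlier values.

Suppose the new label has $g<G$. By Chebyshev's inequality, with probability $1-o(1)$ the number $j$ of earlier samples from register $g$ is at most $\kappa-\frac12\kappa^{2/3}$. Over any field, a subspace of dimension at most $j$ contains at most $2^j$ vectors with entries in $\{0,1\}$. So, with probability $1-o(1)$, the new $c$ also lies outside the $\mathbb F_{\mathsf p'}$-span of the $j$ earlier ones.

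For such labels, $z_c\bmod\mathsf p'$ is uniform, and independent of the earlier residues and of the other registers. The $j$ earlier quotients $\lfloor z/\mathsf p'\rfloor$ take at most $\kappa^{\kappa b'}$ joint values. The conditional entropy of the new value is therefore at least $b'(\log\mathsf p'-\kappa\log\kappa)\sim b'\log T$. We conclude that
\[
r_N\ge\rho_N\ge(1-o(1))\frac{G\kappa}N\,b'\log T=(1-o(1))\frac D{2N}\log(N\wedge D).\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:bmvol}}\label{app:vol}

\textbf{Upper bound.}
Let $w(B)=\E\max_{y\in B}g\cdot y$, with $g$ standard Gaussian. Urysohn's inequality gives $\vol(B)^{1/D}\le Cw(B)/D$ for every convex body $B\subset\R^D$. The polytope $P$ is the convex hull of $2^n$ points of norm at most $\sqrt D$, so $w(P)\le\sqrt{2nD\log2}$. Therefore
\begin{equation}\label{eq:width}
\log\Delta\le\frac D2\log(nD)+CD,\qquad
\log\vol\big(NP+[0,1]^D\big)\le D\log\big(1+N\sqrt{n/D}\big)+CD .
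\end{equation}
Theorem~\ref{thm:vol} now gives $\log V\le\frac D2\log n+CD$.

\medskip\noindent\textbf{Lower bound.}
We use the classical staircase triangulation, which Castillo and Ferroni \cite{cf} lifted to obtain $0/1$-polytopes with many facets. Take $b=m$, so that $\log T\sim\frac{k-1}2\log n$. With the convention $z_0=0$, let
\[
\cY=\{1\}\times\{0,\dots,T-1\}^{m-1},\qquad
Q(1,z)=\sum_{0\le i<i'<m}(z_i-z_{i'})^2=m\sum_iz_i^2-\Big(\sum_iz_i\Big)^2 .
\]
The second expression shows that $Q$ has a circuit of size $mL^{O(1)}$.

Fix $1\le j\le m$, a vector $a\in\{0,\dots,T-2\}^{m-1}$ and a chain $\emptyset=S_0\subsetneq\dots\subsetneq S_{j-1}\subset[m-1]$. We claim that the $j$ linearly independent vectors $(1,a+\mathbf 1_{S_l})$ form a cell.

Let the rank of $i\in\{0,\dots,m-1\}$ be the least $l$ with $i\in S_l$, or $j$ if there is none. Put $\delta=z-a$ and $\delta_0=0$. Sum $(\delta_i-\delta_{i'})^2$ over pairs of equal rank, and $(\delta_i-\delta_{i'})(\delta_i-\delta_{i'}-1)$ over pairs in which $i$ has the smaller rank. The result differs from $Q$ by a linear function of $(1,z)$. It is nonnegative on integer vectors, and it vanishes exactly when $\delta$ is one of the $\mathbf 1_{S_l}$. This proves the claim.

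The cell determines $a$ and the chain. There are at least $(j-1)!\,j^{m-j}\ge j^{m-1}e^{-m}$ chains. By Proposition~\ref{prop:embed}, the number $K_j$ of simplex faces with $Gj$ states satisfies
\begin{equation}\label{eq:faces}
\log K_j\ge G(m-1)\log\big((T-1)j\big)-D=(1-o(1))\,D\log\big(j\,n^{(k-1)/2}\big).
\end{equation}
Taking $j=m$ in Theorem~\ref{thm:vol} gives
\[
\log V\ge(1-o(1))\frac{k+1}2D\log n-\frac D2\log D-O(D)=(1-o(1))\frac D2\log n.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:bmcode}}\label{app:bmcode}

Note that $\Phi=\min\big\{D\log(N\sqrt{n/D}),\ \frac D2\log(nN)\big\}$, and that the first term is the smaller one when $N\le D$.

\medskip\noindent\textbf{Upper bound.}
The samples that share a value of $\sum_it(x_i)$ contribute at most $1$ to the sum defining $\cR_N$. So $e^{\cR_N}$ is at most the number of integer points in $NP$, which is at most $\vol(NP+[0,1]^D)$. For $N\le D$, the second part of \eqref{eq:width} gives $\cR_N\le(1+o(1))\Phi$. For $N\ge D$, Theorem~\ref{thm:code} and the first part of \eqref{eq:width} give the same bound.

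\medskip\noindent\textbf{Lower bound.}
Use the faces counted in \eqref{eq:faces}, with $j=\min(m,\lfloor N/(GL^2)\rfloor)$. We have $j\ge1$ because $G=n^{k-1+o(1)}$. Each face has $J=Gj\le D$ states, and $N/J\ge L^2$.

On each face, give the first $J-1$ states probabilities from a grid in $[1/4J,1/2J]$ with spacing $L/\sqrt{NJ}$. The last state takes the remainder. The grid has at least $\max(1,\sqrt{N/J}/4L)$ points.

A given state is missing from the sample with probability at most $e^{-L^2/4}$. By Bernstein's inequality, each of the first $J-1$ frequencies errs by half a spacing or more with probability at most $2e^{-3L^2/16}$. So the sample identifies both the face and the probabilities, with probability $1-o(1)$. Fano's inequality for the uniform prior gives
\[
\cC_N\ge(1-o(1))\Big(\log K_j+(J-1)\log_+\frac{\sqrt{N/J}}{4L}\Big).
\]
If $j<m$, then $j=Nn^{1-k+o(1)}$, and \eqref{eq:faces} gives $\cC_N\ge(1-o(1))D\log(N\sqrt{n/D})$. If $j=m$, then $J\sim D$ and $N\ge D$, and the bound becomes
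\[
\cC_N\ge(1-o(1))\Big(\frac{k+1}2D\log n+\frac D2\log\frac ND\Big)=(1-o(1))\frac D2\log(nN).
\]
In both cases $\cC_N\ge(1-o(1))\Phi$. Since $\cC_N\le\cR_N$, the proof is complete. \qed

\subsection{Proof of Proposition~\ref{prop:few}}

The bounds $r_N\le n\log2$ and $\cR_N\le Nn\log2$ are immediate. Choose $a=o(n)$ with $a^{k-1}/N\to\infty$. Reserve $k-1$ sets of $a$ units, and use quadratic penalties to force exactly one active unit in each. This provides $a^{k-1}$ addresses.

Assign to each address an independent uniform pattern on the other $n-o(n)$ units. For each address, add to the energy the product of its $k-1$ units times the Hamming distance from its pattern. The energy has degree at most $k$, and its ground states are the address--pattern pairs. The uniform law on these pairs is thus a limit of Boltzmann machines.

With probability $1-o(1)$, the address of $X_{N+1}$ has not appeared before. Hence $\rho_N\ge(1-o(1))n\log2$, and \eqref{eq:dual} gives the result. \qed

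\section{Restricted and Deep Boltzmann Machines}\label{app:hidden}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
The joint law of all $n$ units is a binary exponential family with $D=\Theta(n^2)$. The bounds \eqref{eq:width} use only the number of states, so the upper bound of Appendix~\ref{app:bmcode} applies to it. Hiding units cannot increase $\cR_N$, because a supremum of sums is at most the sum of the suprema. Together with \eqref{eq:dual}, this proves all the upper bounds.

For the lower bounds, we make two changes to the proof of Proposition~\ref{prop:embed} with $k=2$.

First, place $\lfloor\gamma n_i/n\rfloor-1$ groups in layer $i$, and allow only edges between consecutive layers. The number of edges is still $(1-o(1))D/m^2$, and the polynomials $Y_g$ use only available weights. Every layer keeps at least $n/\gamma$ spare units.

Second, put a copy of every wire in every layer. Express each product of a wire with another unit through the copy in a layer adjacent to that unit. Then add to the final energy a large multiple of $(x-x')^2$ for every pair of copies $x,x'$ of a wire in consecutive layers. The zeros are the previous ones, with the wires duplicated.

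The proposition therefore holds for the layered machine. Moreover, the observed layer contains a copy of the input $(g,y)$, so distinct states $\omega(g,y)$ have distinct observed parts. The priors of Appendices~\ref{app:risk} and~\ref{app:bmcode} thus have the same Bayes risk and mutual information when the other layers are hidden.
\end{proof}

\end{document}
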